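\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\rev}{\circledast}
\newcommand{\ES}{\mathbb{E}}
\newcommand{\Def}{\mathcal{D}}
\newcommand{\aff}{\rightsquigarrow}
\newcommand{\tl}{\vartriangleleft}
\newcommand{\tle}{\trianglelefteq}
\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\tc}{top}

\begin{document}
\title{Trichotomy Without Success:\\ Belief Change by Top Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Trichotomy Without Success}
\institute{}
\maketitle

\begin{abstract}
Sauerwald's extended credibility-limited revision is defined by seven
postulates and represented by total preorders. We determine what remains
when only syntax independence and trichotomy are kept. Over every
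propositional signature, finite or infinite, the resulting operators are
exactly those that collect the outcomes attached to the worlds in the top
cycle of the input. The underlying relation is total, and it may violate
transitivity only where the outcomes satisfy a covering condition. One
further postulate characterizes the operators for which a total preorder
suffices. We identify all subsets of the seven postulates that guarantee a
total preorder, and each of them contains relative success. For finitely many
observed changes, given by explicit lists of models, fitting a trichotomous
operator is NP-complete, whereas fitting one based on a total preorder takes
polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}
Revision in the sense of Alchourr\'on, G\"ardenfors and Makinson (AGM)
\cite{AGM85} selects the models of the input that are minimal in a total
preorder \cite{KM91,DP97}. The preorder is usually attributed to the two
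supplementary postulates. Given the basic postulates, these amount to
\emph{trichotomy}, also called disjunctive factoring \cite{Gar88}: revising by
$\alpha\lor\beta$ gives the result for $\alpha$, the result for $\beta$, or
the beliefs common to both.

Total preorders persist when the basic postulates are weakened.
Credibility-limited revision \cite{HFCF01,BFKP12} replaces success by relative
success. Sauerwald \cite{Sau24} also weakens consistency, in order to handle
epistemic spaces \cite{SKP22} with inconsistent beliefs, and again obtains
total preorders. On the way he deletes the consistency postulate altogether
and finds operators that satisfy trichotomy but become inconsistent in a
seemingly arbitrary manner. Trichotomy and syntax independence are left
untouched by all these steps. So we ask: \emph{which operators satisfy just
these two postulates, and which of the other postulates produce the total
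preorder?} We obtain the following answers.
\begin{itemize}
\item {[Semantic Characterization]} Over any propositional signature, the two
postulates hold exactly when every state has a total relation on worlds, and
an outcome for every world, such that a change by a consistent $\alpha$ unites
the outcomes in the non-empty \emph{top cycle} of the models of $\alpha$. One
condition on triples links the relation to the outcomes
(Theorem~\ref{thm:main}).
\item {[Ranked Operators]} The relation can be chosen transitive if and only
if one more postulate, on three formulas, is satisfied
(Theorem~\ref{thm:ranked}).
\item {[Origin of Transitivity]} A subset of Sauerwald's postulates guarantees
a transitive relation if and only if it contains relative success, syntax
independence, trichotomy, and at least one of vacuity and success monotonicity
(Theorem~\ref{thm:subsets}). For finite signatures this gives an explicit
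description of the operators that arise from deleting consistency
(Corollary~\ref{cor:void}).
\item {[Complexity]} For finitely many changes of one state, given by lists of
models, it is NP-complete to decide whether they are compatible with the two
postulates. With the additional postulate the problem is in P
(Theorem~\ref{thm:complexity}).
\end{itemize}
Sections~\ref{sec:background} and~\ref{sec:spaces} fix the notation, and
Section~\ref{sec:observations} exhibits a cyclic operator. The two
characterizations are in Section~\ref{sec:main}, and their consequences in
Section~\ref{sec:properties}. The passage from finite to infinite signatures
is carried out in Appendix~\ref{app:lift}.

Some remarks on earlier work are in order. The closest recent generalization
of credibility-limited revision is by Booth and Varzinczak \cite{BV26}. They
weaken the supplementary postulates and obtain interval orders and biorders
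over finite signatures, for operators that accept or discard each input.
Schwind \cite{Sch25} drops the closure of credible formulas under consequence.
Selective revision \cite{FH99} and moderated revision \cite{GMR24} allow
partial acceptance by means of particular constructions. To our knowledge,
trichotomy has not been characterized without any postulate that relates the
result to the input.

Three related results come from other fields. For two-valued functions,
Theorem~\ref{thm:main} over a finite signature is essentially the known link
between double Horn functions and decision lists \cite{EIM02}. Hamze Bajgiran
and Owhadi \cite{HO21} study a convex analogue of trichotomy, in which the
value of a disjoint union is a weighted average of the two values. They derive
a total preorder under a richness assumption, whereas we make no such
assumption. Finally, top cycles come from social choice \cite{Sch72,Smi73},
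and top-cycle choice functions have been axiomatized \cite{ES08}. Those
functions select a subset of their argument and need not satisfy trichotomy.

\section{Background}\label{sec:background}
We fix a non-empty propositional signature $\Sigma$, which may be infinite,
with language $\mathcal L$ and set of worlds $\Omega$. The set of models of a
formula or a set of formulas is written $\mods{\cdot}$. A \emph{belief set} is
a set closed under logical consequence $\Cn$. For belief sets $X,Y$ we have
$\mods{X\cap Y}=\mods X\cup\mods Y$, and $X\subseteq Y$ if and only if
$\mods Y\subseteq\mods X$.

Let $\Def$ be the family of all non-empty sets of the form $\mods\alpha$. By
compactness, every cover of a member of $\Def$ by members of $\Def$ has a
finite subcover. For finite $\Gamma\subseteq\Sigma$, the \emph{$\Gamma$-cell}
$x^\Gamma\in\Def$ of a world $x$ consists of the worlds that agree with $x$ on
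$\Gamma$. We identify a set of $\Gamma$-cells with its union.

A relation $\preceq$ on a set $W$ is \emph{total} if $x\preceq y$ or
$y\preceq x$ holds for all $x,y\in W$. We write $x\prec y$ if $y\preceq x$
fails. A non-empty set $D\subseteq A\subseteq W$ is \emph{dominant in $A$} if
$d\prec y$ for all $d\in D$ and $y\in A\setminus D$. Since $\prec$ is
asymmetric, the dominant subsets of a non-empty set $A$ form a chain. Their
intersection $\tc(A)=\tc(A,\preceq)$ is the \emph{top cycle} of $A$. Whenever
it is non-empty, in particular for finite $A$, it is the least dominant subset.
If $\preceq$ is transitive, then $\tc(A)$ equals
$\min(A,\preceq)=\{x\in A\mid x\preceq y\text{ for all }y\in A\}$.

\begin{lemma}\label{lem:top}
Let $B\subseteq A$ be sets with non-empty top cycles. If $\tc(A)$ meets $B$,
then $\tc(B)\subseteq\tc(A)$. If $\tc(A)\subseteq B$, then $\tc(B)=\tc(A)$.
\end{lemma}
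\begin{proof}
In the first case, $\tc(A)\cap B$ is dominant in $B$. In the second case, the
elements of $\tc(B)\subseteq\tc(A)$ strictly precede those of
$B\setminus\tc(B)$ and those of $A\setminus B$. Thus $\tc(B)$ is dominant in
$A$. \qed
\end{proof}

\section{Background on Belief Change for Epistemic Spaces}\label{sec:spaces}
As in \cite{SKP22,Sau24}, an \emph{epistemic space}
$\ES=\langle\mathcal E,\Bel\rangle$ consists of a non-empty set of states and a
map that gives each state $\Psi$ a possibly inconsistent belief set
$\Bel(\Psi)$. We abbreviate $\mods{\Bel(\Psi)}$ by $\mods\Psi$. An
\emph{operator} for $\ES$ is a function
$\rev\colon\mathcal E\times\mathcal L\to\mathcal E$. By $\ES_{\mathrm{all}}$ we
denote the space whose states are all belief sets, with $\Bel$ the identity.

\medskip\noindent\textbf{Extended Credibility-Limited Revision.}
This class is defined by the following postulates \cite{Sau24}.
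\begin{description}
\item[\normalfont(ECL1)] $\alpha\in\Bel(\Psi\rev\alpha)$ or
$\Bel(\Psi\rev\alpha)=\Bel(\Psi)$.
\item[\normalfont(ECL2)] If $\Bel(\Psi)\cup\{\alpha\}$ is consistent, then
$\Bel(\Psi\rev\alpha)=\Cn(\Bel(\Psi)\cup\{\alpha\})$.
\item[\normalfont(ECL3)] If $\Bel(\Psi)$ and $\alpha$ are each consistent, then
so is $\Bel(\Psi\rev\alpha)$.
\item[\normalfont(ECL4)] If $\alpha\models\beta$ and $\Bel(\Psi\rev\alpha)$ is
consistent, then so is $\Bel(\Psi\rev\beta)$.
\item[\normalfont(ECL5)] If $\alpha\equiv\beta$, then
$\Bel(\Psi\rev\alpha)=\Bel(\Psi\rev\beta)$.
\item[\normalfont(ECL6)] If $\alpha\models\beta$ and
$\alpha\in\Bel(\Psi\rev\alpha)$, then $\beta\in\Bel(\Psi\rev\beta)$.
\item[\normalfont(ECL7)] $\Bel(\Psi\rev(\alpha\lor\beta))$ is one of
$\Bel(\Psi\rev\alpha)$, $\Bel(\Psi\rev\beta)$ and
$\Bel(\Psi\rev\alpha)\cap\Bel(\Psi\rev\beta)$.
\end{description}
Here (ECL1) is relative success, (ECL2) is vacuity, (ECL5) is syntax
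independence, (ECL6) is success monotonicity and (ECL7) is trichotomy. Booth et
al.\ \cite{BFKP12} use, instead of (ECL3) and (ECL4), the postulate (CL3) that
all results are consistent.

A \emph{faithful credibility-limited assignment} gives each state $\Psi$ a set
of worlds $C_\Psi\supseteq\mods\Psi$, a total preorder $\preceq_\Psi$ on
$C_\Psi$, and a flag $b_\Psi\in\{\top,\bot\}$. It is required that
$\min(C_\Psi,\preceq_\Psi)=\mods\Psi$ if $\mods\Psi\neq\emptyset$, and that
$C_\Psi=\Omega$ if $b_\Psi=\bot$. For such an assignment let
\begin{equation}\label{eq:ecl}
h_\Psi(A)=\begin{cases}
\min(A\cap C_\Psi,\preceq_\Psi)&\text{if }A\cap C_\Psi\neq\emptyset,\\
\emptyset&\text{if }A=\emptyset\text{ and }b_\Psi=\bot,\\
\mods\Psi&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[Sauerwald \cite{Sau24}]\label{thm:sauerwald}
Let $\Sigma$ be finite. An operator $\rev$ satisfies \textup{(ECL1)--(ECL7)} if
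and only if some faithful credibility-limited assignment yields
$\mods{\Psi\rev\alpha}=h_\Psi(\mods\alpha)$ for all $\Psi$ and $\alpha$.
\end{theorem}

\noindent\textbf{Change Functions.}
A \emph{change function} on a set $W$ is a set-valued function $f$ whose domain
is a union-closed family of non-empty subsets of $W$. For finite $W$, the
domain is always the family of all non-empty subsets. In arguments we write
unions by juxtaposition and omit braces, as in $f(AB)=f(A\cup B)$ and
$f(xy)=f(\{x,y\})$. We call $f$ \emph{trichotomous} if always
\[
f(AB)\in\{\,f(A),\ f(B),\ f(A)\cup f(B)\,\}.
\]
Two immediate consequences are used throughout.
\begin{description}
\item[\normalfont(T1)] $f(AB)\subseteq f(A)\cup f(B)$, with equality if
$f(A)=f(B)$.
\item[\normalfont(T2)] If $f(AB)\neq f(B)$, then $f(A)\subseteq f(AB)$. In
particular, $f(AB)$ includes $f(A)$ or $f(B)$.
\end{description}
An operator with (ECL5) induces, for each state $\Psi$, the change function
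$f_\Psi(\mods\alpha)=\mods{\Psi\rev\alpha}$ with domain $\Def$. It satisfies
(ECL7) if and only if all $f_\Psi$ are trichotomous, because the instances of
(ECL7) with an inconsistent disjunct follow from (ECL5). If $f$ has domain
$\Def$ and $\Gamma\subseteq\Sigma$ is finite, then $f^\Gamma$ denotes the
induced change function on the finite set of $\Gamma$-cells.

\section{Observations on Trichotomy Without Relative Success}
\label{sec:observations}
Relative success does not compare different inputs, so one might expect it to
have no bearing on transitivity. However, removing it already admits a
Condorcet cycle.

In examples over $\ES_{\mathrm{all}}$ we specify the changes of a single state
$\Psi$. Every other state $\Phi$ is changed by full meet revision, which
returns $\mods\Phi\cap\mods\alpha$ if this set is non-empty, and $\mods\alpha$
otherwise. At these states, (ECL1)--(ECL7) hold.

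\begin{example}\label{ex:cycle}
Let $\Sigma=\{a,b\}$ and $\mods\Psi=\{\bar a\bar b\}$. Put $x_1=ab$,
$x_2=a\bar b$ and $x_3=\bar ab$. Inputs that are inconsistent or true in
$\bar a\bar b$ leave $\Psi$ unchanged. The other inputs act as follows:
\[
\begin{array}{l@{\qquad}l}
\toprule
\mods\alpha&\Bel(\Psi\rev\alpha)\\\midrule
\{x_1\}\text{ or }\{x_1,x_2\}&\Cn(b\to a)\\
\{x_2\}\text{ or }\{x_2,x_3\}&\Cn(\neg a\lor\neg b)\\
\{x_3\}\text{ or }\{x_3,x_1\}&\Cn(a\to b)\\
\{x_1,x_2,x_3\}&\Cn(\top)\\\bottomrule
\end{array}
\]
This agent meets contradicting information by weakening its beliefs. In doing
so it follows $x_1$ rather than $x_2$, $x_2$ rather than $x_3$, and $x_3$
rather than $x_1$.
\end{example}

\begin{proposition}\label{prop:cycle}
The operator of Example~\ref{ex:cycle} satisfies \textup{(ECL2)--(ECL7)}.
\end{proposition}
\begin{proof}
Postulates (ECL2) and (ECL5) hold by definition. Every result at $\Psi$ has the
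model $\bar a\bar b$, which gives (ECL3) and (ECL4). An input is accepted
exactly when it is true in $\bar a\bar b$, which gives (ECL6).

For (ECL7), let $A$ and $B$ be the model sets of the disjuncts. The claim is
clear if $\bar a\bar b\in A\cup B$ or if one set includes the other. If both
are singletons, the union has the result of one of them. Otherwise
$A\cup B=\{x_1,x_2,x_3\}$, and $A$ and $B$ belong to two different rows among
the first three. Any two of these three belief sets intersect in $\Cn(\top)$.
\qed
\end{proof}

\section{Trichotomous Belief Change}\label{sec:main}
We call an operator \emph{trichotomous} if it satisfies (ECL5) and (ECL7). This
section introduces a semantics that allows cycles, shows that it captures these
operators, and then isolates the transitive case.

\subsection{Defining Top-Cycle Assignments}
\begin{definition}\label{def:frame}
A \emph{frame} $(\preceq,g)$ on $W$ consists of a total relation $\preceq$ on
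$W$ and a set $g(x)$ for each $x\in W$, the \emph{outcome} of $x$, such that
\begin{equation}\tag{Cov}\label{eq:cov}
y\preceq w,\ \ w\preceq x\ \text{ and }\ x\prec y
\quad\text{imply}\quad g(y)\subseteq g(w)\cup g(x).
\end{equation}
We write $g[D]=\bigcup_{x\in D}g(x)$. The frame \emph{represents} a change
function $f$ if $\tc(A)\neq\emptyset$ and $f(A)=g[\tc(A)]$ for all $A$ in the
domain of $f$. We call $f$ \emph{ranked} if it is represented by a frame whose
relation is transitive.
\end{definition}
The premise of \eqref{eq:cov} is a failure of transitivity, and it forces
$x,y,w$ to be distinct. Such a failure is tolerated when the outcome of $y$ is
covered by the other two. If $g(x)=\{x\}$ for all $x$, as in AGM revision, then
\eqref{eq:cov} is therefore just transitivity. The outcomes
$g(x)=\mods\Psi\cup\{x\}$ describe contraction by the negated input. For
consistent inputs, \eqref{eq:ecl} is obtained by giving each $x\in C_\Psi$ the
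outcome $\{x\}$ and putting all other worlds in a last level with outcome
$\mods\Psi$.

\begin{definition}
A \emph{top-cycle assignment} for $\ES$ is a map
$\Psi\mapsto(\preceq_\Psi,g_\Psi,I_\Psi)$, where $I_\Psi\subseteq\Omega$ and
$(\preceq_\Psi,g_\Psi)$ is a frame on $\Omega$ whose outcomes are subsets of
$\Omega$ and in which every $A\in\Def$ has a non-empty top cycle. It is
\emph{compatible} with an operator $\rev$ if for all $\Psi$ and $\alpha$
\[
\mods{\Psi\rev\alpha}=\begin{cases}
g_\Psi[\tc(\mods\alpha,\preceq_\Psi)]&\text{if $\alpha$ is consistent,}\\
I_\Psi&\text{otherwise.}
\end{cases}
\]
An operator is \emph{ranked} if it has a compatible top-cycle assignment in
which every $\preceq_\Psi$ is transitive.
\end{definition}
The non-emptiness of top cycles corresponds to the usual limit assumption. It
is automatic for finite $\Sigma$.

\subsection{Semantic Characterization}
\begin{theorem}\label{thm:main}
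Let $\ES$ be an epistemic space over an arbitrary signature. An operator for
$\ES$ satisfies \textup{(ECL5)} and \textup{(ECL7)} if and only if some
top-cycle assignment is compatible with it.
\end{theorem}
The proof consists of four lemmas.

\begin{lemma}\label{lem:sound}
Every change function that is represented by a frame is trichotomous.
\end{lemma}
\begin{proof}
Let $T=\tc(A\cup B)$. If $T$ misses $B$, then $T=\tc(A)$ by
Lemma~\ref{lem:top}, so $f(AB)=f(A)$. The case that $T$ misses $A$ is
symmetric. Now let $T$ meet both sets, and put $V=f(A)\cup f(B)$.
Lemma~\ref{lem:top} gives $V\subseteq f(AB)$. For the converse, let
\begin{align*}
Y&=\{y\in A\cup B\mid g(y)\not\subseteq V\},\\
D&=\{x\in(A\cup B)\setminus Y\mid x\prec y\text{ for all }y\in Y\}.
\end{align*}
By \eqref{eq:cov}, for $x,w\in(A\cup B)\setminus Y$ and $y\in Y$,
\begin{equation}\label{eq:star}
w\preceq x\ \text{ and }\ x\prec y\quad\text{imply}\quad w\prec y.
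\end{equation}
Choose $u\in\tc(A)$ and $v\in\tc(B)$, say with $u\preceq v$. The set $Y$ misses
$\tc(A)\cup\tc(B)$, so every $y\in Y$ satisfies $u\prec y$ or $v\prec y$. By
\eqref{eq:star} we have $u\prec y$ in both cases, and hence $u\in D$. If
$x\in D$, $w\in A\cup B$ and $w\preceq x$, then $w\notin Y$, and
\eqref{eq:star} gives $w\in D$. So $D$ is dominant in $A\cup B$. It follows
that $T\subseteq D$ and $f(AB)\subseteq g[D]\subseteq V$. \qed
\end{proof}

\begin{lemma}\label{lem:pairs}
Two trichotomous change functions on a finite set are equal if they agree on
all sets with at most two elements.
\end{lemma}
\begin{proof}
Let $A$ be a minimal set on which $f$ and $f'$ differ, say
$f'(A)\not\subseteq f(A)$. Choose distinct $x_1,x_2,x_3\in A$, and let $U_i$ be
the common value of $A\setminus\{x_i\}$. For $i\neq j$, (T1) gives
$f'(A)\subseteq U_i\cup U_j$, and so $f(A)\neq U_i\cup U_j$. By trichotomy,
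$f(A)$ equals exactly one of $U_i$ and $U_j$. This cannot hold for all three
pairs of indices. \qed
\end{proof}

\begin{lemma}\label{lem:finite}
Every trichotomous change function $f$ on a finite set is represented by a
frame.
\end{lemma}
\begin{proof}
Put $g(x)=f(x)$ and $N(x)=\{u\mid g(u)\not\subseteq f(xu)\}$. By (T2),
$u\in N(x)$ implies $f(xu)=g(x)$. Define
\[
x\preceq y\quad\text{if and only if}\quad
\begin{cases}
f(xy)\neq g(y)&\text{in case }g(x)\neq g(y),\\
N(y)\subseteq N(x)&\text{in case }g(x)=g(y).
\end{cases}
\]

\emph{Totality.} If $g(x)\neq g(y)$, then $f(xy)$ cannot equal both. Let
$g(x)=g(y)$, and suppose that $u\in N(x)\setminus N(y)$ and
$v\in N(y)\setminus N(x)$. Then $f(xu)=g(x)=f(yv)$. So $f(xyuv)=g(x)$ by (T1),
and this set includes neither $g(u)$ nor $g(v)$. But by (T2) it includes
$f(yu)\supseteq g(u)$ or $f(xv)\supseteq g(v)$, a contradiction.

\emph{Condition \eqref{eq:cov}.} Suppose that $y\preceq w\preceq x\prec y$ and
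$g(y)\not\subseteq g(w)\cup g(x)$. Then $g(y)$ differs from $g(w)$ and $g(x)$.
From $x\prec y$ we get $f(xy)=g(x)$, so $y\in N(x)$. From $y\preceq w$ and (T2)
we get $g(y)\subseteq f(yw)$, so $y\notin N(w)$. Hence $w\preceq x$ can only
hold by the first clause of the definition, that is, $f(wx)\neq g(x)$.

By (T1), $f(xyw)\subseteq f(xy)\cup g(w)=g(x)\cup g(w)$. Thus $f(xyw)$ does not
include $g(y)$, and so it does not include $f(yw)$. Apply (T2) with
$A=\{y,w\}$, first with $B=\{x\}$ and then with $B=\{w,x\}$. This yields
$g(x)=f(xyw)=f(wx)$, a contradiction.

\emph{Representation.} The function $f'(A)=g[\tc(A)]$ is trichotomous by
Lemma~\ref{lem:sound}. It agrees with $f$ on singletons and, by (T1), on pairs
with equal outcomes. Let $g(x)\neq g(y)$. If $x\prec y$, then
$f(xy)=g(x)=f'(xy)$. If $x\preceq y\preceq x$, then $f(xy)$ is neither $g(x)$
nor $g(y)$, so $f(xy)=g(x)\cup g(y)=f'(xy)$. Lemma~\ref{lem:pairs} now gives
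$f=f'$. \qed
\end{proof}

The last lemma is immediate for finite $\Sigma$, by taking $\Gamma=\Sigma$. The
general case is proved in Appendix~\ref{app:lift}.

\begin{lemma}\label{lem:lift}
Let $f\colon\Def\to2^\Omega$ be trichotomous. Then $f$ is represented by a
frame on $\Omega$ with outcomes in $2^\Omega$. If $f^\Gamma$ is ranked for
every finite $\Gamma\subseteq\Sigma$, then the frame can be chosen transitive.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
A compatible assignment gives (ECL5) directly and (ECL7) by
Lemma~\ref{lem:sound}. Conversely, apply Lemma~\ref{lem:lift} to each $f_\Psi$
and set $I_\Psi=\mods{\Psi\rev\bot}$. \qed
\end{proof}

For finite $\Sigma$, no condition on the relation alone can be added to the
theorem. Indeed, \emph{every} total relation on $\Omega$ forms a frame with the
outcomes $g(x)=\Omega\setminus\{x\}$, because any two of them cover $\Omega$.
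The represented function determines this frame, since $g(x)$, $g(y)$ and
$g(x)\cup g(y)$ are distinct for $x\neq y$.

\subsection{Ranked Operators}
Transitivity is captured by the following postulate.
\begin{description}
\item[\normalfont(TR)] If
$\Bel(\Psi\rev(\alpha\lor\beta))\neq\Bel(\Psi\rev\beta)$ and
$\Bel(\Psi\rev(\beta\lor\gamma))\neq\Bel(\Psi\rev\gamma)$,\\ then
$\Bel(\Psi\rev(\alpha\lor\gamma))\subseteq\Bel(\Psi\rev\alpha)$.
\end{description}
In words, if $\alpha$ makes a difference next to $\beta$, and $\beta$ makes a
difference next to $\gamma$, then $\alpha$ is taken into account next to
$\gamma$. For a change function $f$, write $A\aff B$ if $f(AB)\neq f(B)$. Given
(ECL5), the instances of (TR) with an inconsistent formula hold trivially, and
(TR) says that for each $f=f_\Psi$
\begin{equation}\label{eq:tr}
A\aff B\aff C\quad\text{implies}\quad f(A)\subseteq f(AC).
\end{equation}

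\begin{theorem}\label{thm:ranked}
Let $\ES$ be an epistemic space over an arbitrary signature. An operator for
$\ES$ is ranked if and only if it satisfies \textup{(ECL5)}, \textup{(ECL7)}
and \textup{(TR)}.
\end{theorem}

We first show that obstructions to rankedness are small. A \emph{violation} of
length $n$ is a sequence of elements $x_1\aff\dots\aff x_n$ with
$f(x_1)\not\subseteq f(x_1x_n)$. We abbreviate $f(x_i)$ by $g_i$. By (T2),
every violation satisfies
\begin{equation}\label{eq:ends}
f(x_1x_n)=g_n\quad\text{and}\quad g_1\not\subseteq g_n.
\end{equation}

\begin{lemma}\label{lem:violation}
Let $f$ be a trichotomous change function on a finite set. If $f$ is not
ranked, then it has a violation of length $3$, or one of length $4$ with
$x_1\neq x_3$, $x_2\neq x_4$ and
\begin{equation}\label{eq:four}
g_1\subseteq g_3,\qquad g_2\subseteq g_4=f(x_2x_4),\qquad
g_1\subseteq f(x_1x_2x_3x_4).
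\end{equation}
\end{lemma}
\begin{proof}
Suppose first that there is no violation. Order the strongly connected
components of $\aff$ on elements topologically. This gives a total preorder
$\preceq$ that contains $\aff$ and in which tied elements are reachable from
each other. If $x\prec y$, then $y\aff x$ fails, so $f(xy)=f(x)$. If $x$ and
$y$ are tied, then $f(xy)$ includes both $f(x)$ and $f(y)$, so it is their
union. By Lemmas~\ref{lem:sound} and~\ref{lem:pairs}, $\preceq$ with the
outcomes $f(x)$ represents $f$, and $f$ is ranked.

So take a shortest violation. By (T2) its length $n$ is at least $3$. Let
$j\geq i+2$ and $(i,j)\neq(1,n)$. By minimality, $x_i\aff x_j$ fails and
$x_i,\dots,x_j$ is not a violation. Hence $g_i\subseteq f(x_ix_j)=g_j$. For
$n\geq5$ we would get $g_1\subseteq g_3\subseteq g_n$, contrary to
\eqref{eq:ends}. For $n=4$ we get the first two parts of \eqref{eq:four}. The
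third holds because, by (T2), $f(x_1x_2x_3x_4)$ includes
$f(x_1x_2)\supseteq g_1$ or $f(x_3x_4)\supseteq g_3$. Finally, $x_1=x_3$ or
$x_2=x_4$ would give $x_1\aff x_4$, again contrary to \eqref{eq:ends}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ranked}]
$\Rightarrow$\quad Theorem~\ref{thm:main} gives (ECL5) and (ECL7). In a
transitive frame, $A\aff B$ implies $u\preceq v$ for all $u\in\tc(A)$ and
$v\in\tc(B)$. So $A\aff B\aff C$ implies $\tc(A)\subseteq\tc(A\cup C)$, and
\eqref{eq:tr} follows.

$\Leftarrow$\quad By Lemma~\ref{lem:lift}, it suffices to show that each
$f=f_\Psi^\Gamma$ is ranked. Condition \eqref{eq:tr} excludes violations of
length $3$. Consider one of length $4$ as in Lemma~\ref{lem:violation}. By
(T1), $f(x_1x_2x_4)=g_4$, and this set does not include
$f(x_1x_2)\supseteq g_1$. As $x_3\aff x_4$, condition \eqref{eq:tr} rules out
$\{x_1,x_2\}\aff x_3$. Hence
\[
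f(x_1x_2x_3)=g_3\neq f(x_2x_3),
\]
which means $x_1\aff\{x_2,x_3\}$. Now \eqref{eq:tr} rules out
$\{x_2,x_3\}\aff x_4$, so $f(x_2x_3x_4)=g_4=f(x_1x_4)$. By (T1),
$f(x_1x_2x_3x_4)=g_4$. This contradicts \eqref{eq:ends} and \eqref{eq:four}.
\qed
\end{proof}

For finite $\Sigma$, ranked change with consistent results can be read as AGM
revision on reports, in the spirit of \cite{BFH98}. Think of a pair
$(x,z)\in\Omega\times\Omega$ as a reported world and an actual world. A
function $f\colon\Def\to\Def$ is ranked if and only if, for some total preorder
on pairs, $f(A)$ is always the set of second components of the minimal pairs in
$A\times\Omega$. For one direction, order the pairs with $z\in g(x)$ according
to $x$ and put all other pairs last. For the other, rank $x$ by the minimal
pairs in $\{x\}\times\Omega$ and let $g(x)$ collect their second components.

\section{Examples and Properties}\label{sec:properties}
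\subsection{Where Transitivity Comes From}
Three belief sets already suffice for an operator that is not ranked.

\begin{example}\label{ex:three}
Let $M_1,M_2\subseteq\Omega$ be incomparable under inclusion, and let $p,q,r$
be distinct worlds. Put $g(p)=M_1$, $g(q)=M_2$, and $g(x)=M_1\cup M_2$ for all
other $x$. Let $p\prec y$ for $y\notin\{p,q\}$, let $q\prec y$ for
$y\notin\{p,q,r\}$, and let all other pairs be tied. The outcomes of any two
distinct worlds cover $M_1\cup M_2$, so this is a frame. It represents
\[
f(A)=\begin{cases}
M_1&\text{if }p\in A\text{ and }q\notin A,\\
M_2&\text{if }q\in A\text{ and }p,r\notin A,\\
M_1\cup M_2&\text{otherwise.}
\end{cases}
\]
Take pairwise disjoint sets $P,Q,R\in\Def$ containing $p,q,r$, respectively.
Then $R\aff Q\aff P$, but $f(R)\not\subseteq M_1=f(RP)$. So \eqref{eq:tr}
fails.
\end{example}

\begin{proposition}
Let $|\Sigma|\geq2$. All trichotomous operators for $\ES$ are ranked if and
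only if $\ES$ has no three states with pairwise distinct belief sets such that
$\Bel(\Psi_3)=\Bel(\Psi_1)\cap\Bel(\Psi_2)$.
\end{proposition}
\begin{proof}
Given such states, use Example~\ref{ex:three} with $M_i=\mods{\Psi_i}$ at every
state, and map inconsistent inputs to $\Psi_1$. If there are no such states,
then always $f(AB)\in\{f(A),f(B)\}$. A failure of \eqref{eq:tr} would give
three distinct values $f(AB)=f(A)$, $f(BC)=f(B)$ and $f(AC)=f(C)$. Then
$f(ABC)$ would be among any two of them, which is impossible. Now apply
Theorem~\ref{thm:ranked}. \qed
\end{proof}

\begin{theorem}\label{thm:subsets}
For a subset $\mathcal P$ of \textup{(ECL1)--(ECL7)}, the following are
equivalent.
\begin{enumerate}
\item[\textup{(i)}] Over every signature and every epistemic space, all
operators satisfying $\mathcal P$ are ranked.
\item[\textup{(ii)}] $\mathcal P$ contains \textup{(ECL1)}, \textup{(ECL5)},
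\textup{(ECL7)}, and at least one of \textup{(ECL2)} and \textup{(ECL6)}.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i)\quad Fix $\Psi$ and a finite $\Gamma\subseteq\Sigma$, and
let $K=\mods\Psi$ and $f=f_\Psi^\Gamma$. Distinct cells are disjoint, and by
(ECL1) every cell $x$ satisfies $f(x)\subseteq x$ or $f(x)=K$. By (T1),
$x\aff y$ implies $f(x)\neq f(y)$. In view of Lemma~\ref{lem:lift}, it suffices
to exclude the two violations of Lemma~\ref{lem:violation}.

\emph{Length 4.} We have $\emptyset\neq g_1\subseteq g_3$ and $x_1\neq x_3$, so
$K\in\{g_1,g_3\}$. Both $g_2$ and $g_4$ differ from $g_1$ and from $g_3$, hence
from $K$. Thus $g_2\subseteq g_4$ gives $g_2\subseteq x_2\cap x_4=\emptyset$.
From $x_2\aff x_3$ we then get $f(x_2x_3)=\emptyset$. By (T1),
$f(x_1x_2x_3x_4)\subseteq f(x_1x_4)=g_4$, contrary to \eqref{eq:ends} and
\eqref{eq:four}.

\emph{Length 3.} The values $g_1,g_2,g_3$, and hence the three cells, are
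pairwise distinct. We claim that the cells can be named $r,p,q$ so that
\begin{equation}\label{eq:rpq}
r\aff p,\quad f(r)\subseteq f(p)\cup f(q),\quad
f(r)\not\subseteq f(p),\quad f(r)\not\subseteq f(q).
\end{equation}
In a frame representing $f$ we have $x_1\preceq x_2\preceq x_3\prec x_1$, so
$g_1\subseteq g_2\cup g_3$ by \eqref{eq:cov}. If $g_1\not\subseteq g_2$, take
$(r,p,q)=(x_1,x_2,x_3)$. Otherwise $f(x_1x_2)=g_1\subsetneq g_2$, so
$x_1\prec x_2$, and \eqref{eq:cov} gives $g_2\subseteq g_3\cup g_1$. Also
$g_2\not\subseteq g_3$, since $g_1\not\subseteq g_3$. Then take
$(r,p,q)=(x_2,x_3,x_1)$. This proves the claim.

At least one of $f(p)$ and $f(q)$ differs from $K$ and is therefore disjoint
from $r$. So \eqref{eq:rpq} excludes $f(r)\subseteq r$, and we have $f(r)=K$.
It follows that $f(p)\subseteq p$ and $f(q)\subseteq q$, and that $K$ meets
both $p$ and $q$. From $r\aff p$ and (T2) we get $K\subseteq f(rp)$, so $f(rp)$
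meets $q$. However, $f(rp)\subseteq r\cup p$ follows from (ECL2), because $K$
meets $p$, and also from (ECL6), because $f(p)\subseteq p$. This is a
contradiction.

(i)$\Rightarrow$(ii)\quad We give four operators for $\ES_{\mathrm{all}}$ over
$\Sigma=\{a,b\}$ that are not ranked. Each satisfies all of (ECL1)--(ECL7)
other than those named.

\emph{Without \textup{(ECL1)}.} Take Example~\ref{ex:cycle} and
Proposition~\ref{prop:cycle}. The sequence $x_1\aff x_2\aff x_3$ refutes
\eqref{eq:tr}.

\emph{Without \textup{(ECL2)} and \textup{(ECL6)}.} At the state with
$\mods\Psi=\{p,q\}$, use Example~\ref{ex:three} with $M_1=\{p\}$ and
$M_2=\{q\}$, and ignore inconsistent inputs. Every result is consistent, and it
entails the input or equals $\Bel(\Psi)$.

\emph{Without \textup{(ECL7)}.} At the state with
$\mods\Psi=\{\bar a\bar b\}$, use full meet revision, except that inputs
equivalent to $a\lor b$ yield $\{ab\}$. Trichotomy fails for the disjuncts $a$
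and $b$.

\emph{Without \textup{(ECL5)}.} Define $s$ on formulas by $s(a)=\{ab\}$,
$s(\alpha\lor\beta)=s(\alpha)\cup s(\beta)$, and $s(\alpha)=\mods\alpha$ in all
other cases. At the state with $\mods\Psi=\{\bar a\bar b\}$, return $\mods\Psi$
if $\bar a\bar b\in\mods\alpha$, and $s(\alpha)$ otherwise. Then (ECL7) holds,
but $a$ and $a\land a$ have different results.

The last two operators satisfy (ECL2), accept every input, and give consistent
results for consistent inputs. This yields (ECL1), (ECL3), (ECL4) and (ECL6).
\qed
\end{proof}

\subsection{Credibility-Limited Revision Without Consistency}
We return to the operators that Sauerwald obtains by deleting (CL3)
\cite[Section~5.1]{Sau24}. Each of them follows the rule \eqref{eq:ecl} and
then removes a set of worlds that does not depend on the input. These worlds
play a role similar to that of the dissonant worlds in \cite{BV26}.

\begin{corollary}\label{cor:void}
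Let $\Sigma$ be finite. An operator $\rev$ satisfies \textup{(ECL1)},
\textup{(ECL2)} and \textup{(ECL5)--(ECL7)} if and only if there are a faithful
credibility-limited assignment and sets
$V_\Psi\subseteq\Omega\setminus\mods\Psi$ such that
$\mods{\Psi\rev\alpha}=h_\Psi(\mods\alpha)\setminus V_\Psi$ for all $\Psi$ and
$\alpha$.
\end{corollary}
\begin{proof}
Fix $\Psi$ and let $K=\mods\Psi$.

$\Leftarrow$\quad By Theorem~\ref{thm:sauerwald}, applied in
$\ES_{\mathrm{all}}$, the function $h_\Psi$ obeys the five postulates. Removing
$V_\Psi$ commutes with unions and does not affect subsets of $K$, so (ECL1),
(ECL2), (ECL5) and (ECL7) are preserved. If $h_\Psi(A)\not\subseteq A$, then
$h_\Psi(A)=K$. So the same inputs are accepted as before, and (ECL6) is
preserved.

$\Rightarrow$\quad By Theorem~\ref{thm:subsets}, a transitive frame
$(\preceq,g)$ represents $f_\Psi$. Let
$C_\Psi=\{x\mid g(x)\subseteq\{x\}\}$ and $V_\Psi=\{x\mid g(x)=\emptyset\}$. By
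(ECL2), $K\subseteq C_\Psi\setminus V_\Psi$. By (ECL1), every $x\notin C_\Psi$
has $g(x)=K\neq\emptyset$. Obtain $\preceq_\Psi$ by restricting $\preceq$ to
$C_\Psi$ and moving $K$ to a first level of its own. Set $b_\Psi=\bot$ exactly
if $\mods{\Psi\rev\bot}=\emptyset$; in this case (ECL6) gives $C_\Psi=\Omega$.

The claimed equation for $A=\mods\alpha$ follows from (ECL1) if $A=\emptyset$,
and from (ECL2) if $A$ meets $K$. If $A\neq\emptyset$ misses $C_\Psi$, then
both sides equal $K$. If $A$ meets $C_\Psi$ and misses $K$, then
$f_\Psi(A)\subseteq A$ by (ECL6). Hence $\min(A,\preceq)\subseteq C_\Psi$, and
$f_\Psi(A)=\min(A\cap C_\Psi,\preceq_\Psi)\setminus V_\Psi$. \qed
\end{proof}

\subsection{Fitting Observed Changes}
A \emph{data set} over a finite signature is a finite list of pairs $(A_i,K_i)$
of sets of worlds with $A_i\neq\emptyset$, each set given by listing its
elements. The signature is part of the input. An operator for
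$\ES_{\mathrm{all}}$ \emph{fits} the data if, for some state $\Psi$, we have
$f_\Psi(A_i)=K_i$ for all $i$.

\begin{theorem}\label{thm:complexity}
Deciding whether some trichotomous operator fits a data set is
\textup{NP}-complete. Whether some ranked operator fits it is decidable in
polynomial time.
\end{theorem}
\begin{proof}
Let $W=\bigcup_iA_i$. A frame on $W$ extends to $\Omega$ by putting all other
worlds in a last level, with arbitrary outcomes, and this preserves
transitivity. So it suffices to look for a fitting change function on $W$.

\emph{Membership in \textup{NP}.} Intersecting all values with $\bigcup_iK_i$
preserves trichotomy and fit. By Lemmas~\ref{lem:sound} and~\ref{lem:finite}, a
frame on $W$ with outcomes inside $\bigcup_iK_i$ is thus a certificate. It can
be checked in polynomial time, since $\tc(A)$ consists of the elements from
which all of $A$ is reachable by $\preceq$-paths in $A$.

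\emph{Hardness.} Take a formula in conjunctive normal form whose clauses are
non-empty and contain each variable at most once. Its incidence graph joins
each clause to its variables. A \emph{demand} $(u,F)$ is either a clause $u$
with the set $F$ of all its edges, or a variable $u$ with a set $F$ of two of
its edges, one for a positive and one for a negative occurrence. An
\emph{allocation} gives every edge to one of its ends so that, for each demand
$(u,F)$, some edge of $F$ is given to $u$.

The formula is satisfiable if and only if an allocation exists. Given a
satisfying assignment, give an edge to its clause exactly if its literal is
true. Conversely, the literals on the edges given to clauses meet every clause
and include no complementary pair.

Choose distinct worlds, over a signature of logarithmic size: a world $z_u$ for
each vertex $u$, and a world $(u,e)$ for each edge $e$ and each end $u$ of $e$.
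Let $Z$ be the set of all $z_u$, and $L_u=Z\setminus\{z_u\}$. For a set $F$ of
edges, let $H(F)$ be the set of all $(v,e)$ with $e\in F$. The data set
consists of all pairs $(\{(u,e)\},L_u)$, and of the pair $(H(F),L_u)$ for each
demand $(u,F)$.

Suppose that a trichotomous $f$ fits. For an edge $e$ with ends $u,v$, the
value $f(H(\{e\}))$ is $L_u$, $L_v$ or $Z$. Give $e$ to $u$, to $v$ or to an
arbitrary end, respectively. For a demand $(u,F)$, repeated use of (T2) shows
that $L_u=f(H(F))$ includes $f(H(\{e\}))$ for some $e\in F$. That value must be
$L_u$, so we have an allocation.

Conversely, take an allocation, and call $(u,e)$ \emph{owned} if $e$ is given
to $u$. Put $g(u,e)=L_u$. Let $(u,e)\prec(v,e')$ hold exactly if $(u,e)$ is
owned and
\[
\text{$v\neq u$ and $e'$ joins $u$ and $v$,}\qquad\text{or}\qquad
\text{$v=u$ and $(v,e')$ is not owned.}
\]
This relation is asymmetric: for $u\neq v$, the two directions together would
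give the unique edge between $u$ and $v$ to both ends. So it is the strict part
of a total relation $\preceq$. Suppose that $y\preceq w\preceq x\prec y$ and
$g(y)\not\subseteq g(w)\cup g(x)$. Then $w$ and $x$ belong to the same vertex,
and $y$ belongs to another. As $x$ is owned and $x\prec w$ fails, $w$ is owned.
Hence $x\prec y$ implies $w\prec y$, a contradiction. So $(\preceq,g)$ is a
frame. For each demand $(u,F)$, the owned worlds $(u,e)$ with $e\in F$ form a
dominant subset of $H(F)$. Therefore $g[\tc(H(F))]=L_u$, and the frame fits.

\emph{Ranked operators.} We build the levels greedily, as in System~Z
\cite{Pea90}. For a set $J$ of indices, a world $x\in\bigcup_{j\in J}A_j$ and a
subset $S\subseteq J$, let
\[
g_J(x)=\bigcap\{K_j\mid j\in J,\ x\in A_j\},\qquad
T_J(S)=W\setminus\bigcup_{j\in J\setminus S}A_j .
\]
Say that $S$ \emph{supports} $i\in S$ if $A_i\cap T_J(S)\neq\emptyset$ and
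$g_J[A_i\cap T_J(S)]=K_i$. Since $g_J(x)\subseteq K_i$ for $x\in A_i$, support
is preserved when $S$ grows. So, starting from $J$ and repeatedly deleting
unsupported indices, we obtain the largest set $\lambda(J)\subseteq J$ that
supports all its members. Let $J_0$ contain all indices, and let
$J_{k+1}=J_k\setminus\lambda(J_k)$. Accept if this sequence reaches
$\emptyset$, and reject if it stabilizes elsewhere. This takes polynomial time.

Suppose that a transitive frame $(\preceq,g)$ fits, and let $J\neq\emptyset$.
Put $M=\min(\bigcup_{j\in J}A_j,\preceq)$ and
$S=\{i\in J\mid A_i\cap M\neq\emptyset\}$. Then $M\subseteq T_J(S)$, and
$K_i=g[A_i\cap M]$ for $i\in S$. In particular, $g(x)\subseteq g_J(x)$ for
$x\in M$. Hence the non-empty set $S$ supports all its members. So
$\lambda(J)\neq\emptyset$, and the algorithm accepts.

Suppose that the algorithm accepts. Give $x\in W$ as its rank the largest $k$
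with $x\in\bigcup_{j\in J_k}A_j$, and give it the outcome $g_{J_k}(x)$. For
$i\in\lambda(J_k)$, the worlds of least rank in $A_i$ are those of
$A_i\cap T_{J_k}(\lambda(J_k))$, and their rank is $k$. Their outcomes unite to
$K_i$, so this transitive frame fits. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Trichotomy and syntax independence have an exact semantics of their own. They
make belief change a top-cycle rule for a total relation, and they enforce
transitivity only up to the covering condition \eqref{eq:cov}. In
credibility-limited revision, full transitivity comes from relative success
together with vacuity or success monotonicity. Without these postulates it has
to be required separately, and (TR) does exactly that. All results concern
single changes in classical propositional logic. We have not studied how frames
should evolve under iteration postulates such as those of \cite{DP97}.

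\begin{thebibliography}{99}
\bibitem{AGM85} Alchourr\'on, C.E., G\"ardenfors, P., Makinson, D.: On the
logic of theory change: Partial meet contraction and revision functions.
J. Symb. Log. 50(2), 510--530 (1985)
\bibitem{Ber75} Bergstrom, T.C.: Maximal elements of acyclic relations on
compact sets. J. Econ. Theory 10 (1975)
\bibitem{BFKP12} Booth, R., Ferm\'e, E., Konieczny, S., Pino P\'erez, R.:
Credibility-limited revision operators in propositional logic. In: KR 2012
\bibitem{BV26} Booth, R., Varzinczak, I.: Interval orders, biorders and
credibility-limited belief revision. In: KR 2026. arXiv:2604.27156
\bibitem{BFH98} Boutilier, C., Friedman, N., Halpern, J.Y.: Belief revision
with unreliable observations. In: AAAI 1998
\bibitem{DP97} Darwiche, A., Pearl, J.: On the logic of iterated belief
revision. Artif. Intell. 89, 1--29 (1997)
\bibitem{ES08} Ehlers, L., Sprumont, Y.: Weakened WARP and top-cycle choice
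rules. J. Math. Econ. 44 (2008)
\bibitem{EIM02} Eiter, T., Ibaraki, T., Makino, K.: Decision lists and related
Boolean functions. Theor. Comput. Sci. 270 (2002)
\bibitem{FH99} Ferm\'e, E., Hansson, S.O.: Selective revision. Studia Logica 63
(1999)
\bibitem{Gar88} G\"ardenfors, P.: Knowledge in Flux. MIT Press (1988)
\bibitem{GMR24} Grimaldi, D., Martinez, M.V., Rodriguez, R.O.: Moderated
revision. Int. J. Approx. Reason. 166, 109126 (2024)
\bibitem{HO21} Hamze Bajgiran, H., Owhadi, H.: Aggregation of models, choices,
beliefs, and preferences. arXiv:2111.11630 (2021)
\bibitem{HFCF01} Hansson, S.O., Ferm\'e, E., Cantwell, J., Falappa, M.A.:
Credibility limited revision. J. Symb. Log. 66(4), 1581--1596 (2001)
\bibitem{KM91} Katsuno, H., Mendelzon, A.O.: Propositional knowledge base
revision and minimal change. Artif. Intell. 52(3), 263--294 (1991)
\bibitem{Pea90} Pearl, J.: System Z: A natural ordering of defaults with
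tractable applications to nonmonotonic reasoning. In: TARK 1990
\bibitem{Sau24} Sauerwald, K.: Credibility-limited revision for epistemic
spaces. arXiv preprint (September 2024)
\bibitem{Sch72} Schwartz, T.: Rationality and the myth of the maximum. No\^us 6
(1972)
\bibitem{Sch25} Schwind, N.: Context-based belief revision. In: KR 2025
\bibitem{SKP22} Schwind, N., Konieczny, S., Pino P\'erez, R.: On the
representation of Darwiche and Pearl's epistemic states for iterated belief
revision. In: KR 2022, pp. 320--330
\bibitem{Smi73} Smith, J.H.: Aggregation of preferences with variable
electorate. Econometrica 41 (1973)
\end{thebibliography}

\appendix
\section{Full Proof of Lemma~\ref{lem:lift}}\label{app:lift}
For each finite $\Gamma\subseteq\Sigma$, Lemma~\ref{lem:finite} provides a
frame on the $\Gamma$-cells that represents $f^\Gamma$. Fix one, transitive if
possible, and write $\tc_\Gamma$ for its top cycles. Fix an ultrafilter on the
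set of finite subsets of $\Sigma$ that contains
$\{\Gamma\mid\Gamma\supseteq\Delta\}$ for every finite
$\Delta\subseteq\Sigma$. The phrase ``almost all $\Gamma$'' refers to this
ultrafilter. Every member of $\Def$ is a union of $\Gamma$-cells for almost all
$\Gamma$.

We take a limit twice, first for sets and then for worlds. The second limit is
arranged so that the worlds strictly preceded by a given world form a union of
members of $\Def$. This will make the top cycles non-empty.

\medskip\noindent\emph{Step 1: a relation on $\Def$.}
Let $A\tl B$ mean that $\tc_\Gamma(A\cup B)$ misses $B$ for almost all
$\Gamma$. Write $B\tle A$ if $A\tl B$ fails, that is, if
$\tc_\Gamma(A\cup B)$ meets $B$ for almost all $\Gamma$. The following hold for
members of $\Def$.
\begin{enumerate}
\item[(a)] If $A\tl B$ and $B'\subseteq B$, then $A\tl B'$ holds and $B'\tl A$
fails.
\item[(b)] If $A\tl B$, then $f(AB)=f(A)$. If $B\tle A$, then
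$f(B)\subseteq f(AB)$.
\item[(c)] If $Y\tle Z\tle X\tl Y$, then $f(Y)\subseteq f(Z)\cup f(X)$. This
situation does not occur if all chosen frames are transitive.
\end{enumerate}
Each instance involves finitely many sets, so it suffices to check it within a
single frame. There, (a) and (b) follow from Lemma~\ref{lem:top}.

For (c), let $T=\tc_\Gamma(X\cup Y\cup Z)$. If $T$ meets $X$, then it includes
$\tc_\Gamma(Z\cup X)$ and so meets $Z$. If $T$ meets $Z$, then it includes
$\tc_\Gamma(Y\cup Z)$ and so meets $Y$. Thus $T$ meets $Y$ in every case, and
\[
f(Y)\subseteq f(XYZ)\subseteq f(Z)\cup f(XY)=f(Z)\cup f(X).
\]
In a transitive frame, $\tle$ compares minimal cells and is transitive. Then
$Y\tle Z\tle X$ excludes $X\tl Y$.

\medskip\noindent\emph{Step 2: the frame on $\Omega$.}
Let $z\in g(x)$ if $z\in f(x^\Gamma)$ for almost all $\Gamma$. Let $x\prec y$
if there is a set $Y\in\Def$ with $y\in Y$ such that $x^\Gamma\tl Y$ for almost
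all $\Gamma$. We call $Y$ a \emph{witness}.

If $x\prec y$ and $y\prec x$, then by (a) we would have both
$x^\Gamma\tl y^\Gamma$ and $y^\Gamma\tl x^\Gamma$ for almost all $\Gamma$,
which (a) excludes. So $\prec$ is asymmetric, and it is the strict part of a
total relation $\preceq$.

Suppose that $y\preceq w\preceq x\prec y$, with witness $Y_0$ for $x\prec y$.
Choose successively
\begin{itemize}
\item $Y=y^{\Gamma_1}$ with $Y\subseteq Y_0$,
\item $Z=w^{\Gamma_2}$ with $Y\tle Z$, using that $Y$ does not witness
$w\prec y$,
\item $X=x^{\Gamma_3}$ with $Z\tle X$ and $X\tl Y_0$, using that $Z$ does not
witness $x\prec w$.
\end{itemize}
At each stage, almost all $\Gamma_i$ are admissible. By (a) we obtain
$Y\tle Z\tle X\tl Y$. If all chosen frames are transitive, this contradicts
(c), so in that case $\preceq$ is transitive. In general, suppose that
$z\in g(y)\setminus(g(w)\cup g(x))$. Then we can also require $z\in f(Y)$,
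$z\notin f(Z)$ and $z\notin f(X)$, again contradicting (c). Hence
\eqref{eq:cov} holds.

\medskip\noindent\emph{Step 3: top cycles are non-empty.}
We adapt the classical compactness argument for maximal elements \cite{Ber75}.
Let $A\in\Def$ and suppose that $\tc(A)=\emptyset$. Each $y\in A$ lies outside
some dominant subset of $A$, so $d\prec y$ for some $d\in A$. This $d$ strictly
precedes every element of the witness. By compactness, there is a finite
$F\subseteq A$ such that each $y\in A$ has some $d\in F$ with $d\prec y$. The
dominant subsets of $A$ form a chain with empty intersection, so one of them
misses $F$. Its elements strictly precede all elements of $F$. This contradicts
asymmetry.

\medskip\noindent\emph{Step 4: $g[\tc(A)]\subseteq f(A)$.}
Call $B\in\Def$ \emph{excessive} if $B\subseteq A$ and
$f(B)\not\subseteq f(A)$. (Unions of such sets also appear in the completeness
proof of \cite{BV26}.) By (T2), finite unions of excessive sets are excessive,
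while $A$ is not. By compactness, the set $M$ of those worlds of $A$ that lie
in no excessive set is non-empty.

Let $m\in M$. For almost all $\Gamma$ we have $m^\Gamma\subseteq A$, and hence
$f(m^\Gamma)\subseteq f(A)$. So $g(m)\subseteq f(A)$. Now let
$y\in A\setminus M$, and let $B$ be an excessive set containing $y$. For almost
all $\Gamma$, the set $m^\Gamma\cup B\subseteq A$ contains $m$ and is therefore
not excessive. Then $f(B)\not\subseteq f(m^\Gamma\cup B)$, and (b) gives
$m^\Gamma\tl B$. So $m\prec y$. Thus $M$ is dominant in $A$, and
$g[\tc(A)]\subseteq g[M]\subseteq f(A)$.

\medskip\noindent\emph{Step 5: $f(A)\subseteq g[\tc(A)]$.}
Let $z\in f(A)$. By (T1), the sets $B\in\Def$ with $B\subseteq A$ and
$z\notin f(B)$ are closed under finite unions, and $A$ is not among them. By
compactness, there is an $x\in A$ such that $z\in f(B)$ for all $B\in\Def$ with
$x\in B\subseteq A$. In particular $z\in g(x)$, which settles the case
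$x\in\tc(A)$.

Otherwise, take $d\in\tc(A)$. Then $d\prec x$, and by (a) there is a witness
$Y\subseteq A$. For almost all $\Gamma$ we have $d^\Gamma\subseteq A$ and
$d^\Gamma\tl Y$, so (b) gives $z\in f(d^\Gamma\cup Y)=f(d^\Gamma)$. Hence
$z\in g(d)\subseteq g[\tc(A)]$.

Steps 2--5 show that $(\preceq,g)$ is a frame that represents $f$, and that it
is transitive if all $f^\Gamma$ are ranked. \qed

\end{document}
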